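\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb}
\usepackage{tcolorbox}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}
\newcommand{\eps}{\varepsilon}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dmin}{\delta_{\min}}
\newcommand{\defas}{\coloneqq}
\DeclareMathOperator{\val}{val}

\begin{document}

\title{Approximating Values of Markov Chains in Polynomial Time and Sublinear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Guessing Values in Sublinear Memory}
\institute{}
\maketitle

\begin{abstract}
Reachability and stochastic shortest path values are the basic quantities computed for Markov chains (MCs) and Markov decision processes (MDPs).
Value Iteration (VI) approximates them while storing one number per state, but it can take exponential time.
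For MCs, Chatterjee, JafariRaviz, Saona, and Svoboda obtained a subexponential number of Bellman updates, with superlinear memory, by guessing the values of a few states.
We show that guessing can reduce time and memory together.
We assume a read-only input with $n$ states and length polynomial in $n$, and a relative error $\eps$ with $\log(1/\eps) \le 2^{\calO(\sqrt{\log n})}$.
First, we approximate the values of an MC deterministically in polynomial time with $n/2^{\Omega(\sqrt{\log n})}$ bits of working memory.
This is asymptotically less than one bit per state, and it holds even if hitting times are exponential.
Second, we obtain the same result for MDPs with $\calO(\log n)$ additional bits for each choice of the controller.
Finally, we show that a better memory bound for MCs would improve the bound of Barnes, Buss, Ruzzo, and Schieber for reachability in directed graphs.
\end{abstract}

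\section{Introduction}

\paragraph{Markov Chains and Markov Decision Processes.}
A Markov chain (MC) moves at random among finitely many states.
In a Markov decision process (MDP), a controller selects the successor at some of the states.
These two models underlie much of probabilistic verification and planning~\cite{BK08,Put94}.

\paragraph{Objectives and Value.}
We study two objectives, both given by a set of target states.
A weighted reachability objective pays the weight of the target at which a play ends.
A stochastic shortest path (SSP) objective charges a positive cost for each step until a target is reached.
The value of a state is the expected payoff or cost, optimized over the strategies of the controller.

\paragraph{Value Iteration and Guessing.}
Value Iteration (VI) keeps an estimate for each of the $n$ states and improves the estimates by Bellman updates.
Even on MCs, it may need exponentially many updates.
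Chatterjee, JafariRaviz, Saona, and Svoboda~\cite{CJSS25} select $\calO(\sqrt n)$ states by a graph algorithm, guess their values by nested binary searches, and test the guesses by VI on the remaining states.
Their main theorem bounds the number of Bellman updates for an MC by
\[
  \bigl(n \log(w_{\max}/\eps)/\dmin\bigr)^{\calO(\sqrt n)} ,
\]
where $\eps$ is the additive error, $w_{\max}$ is the largest weight, and $\dmin$ is the least positive transition probability.
Their algorithm stores $\calO(n^{3/2})$ numbers.

\paragraph{Memory.}
Polynomial time alone is easy to achieve, since the values of an MC solve a linear system.
One of the reasons given in~\cite{CJSS25} for preferring VI is its linear memory.
Standard linear algebra gives either polynomial time with slightly more than a linear number of bits, or polylogarithmic memory with quasi-polynomial time.
For the qualitative problem of deciding whether a target can be reached at all, more is known: Barnes, Buss, Ruzzo, and Schieber~\cite{BBRS98} solve it in polynomial time with $n/2^{\Omega(\sqrt{\log n})}$ bits.

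\paragraph{Question.}
We ask whether the values themselves can be approximated in polynomial time with $o(n)$ bits.
Such an algorithm cannot store a value vector, or even an arbitrary set of states.
It must still account for plays of exponential length and for events of exponentially small probability.

\paragraph{Our Contribution.}
In this summary, the input is read-only and has length polynomial in $n$, and $\log(1/\eps) \le 2^{\calO(\sqrt{\log n})}$.
The last condition allows, for instance, $\eps = 2^{-(\log n)^{10}}$.
\begin{itemize}
\item \emph{Sublinear memory for MCs.}
We approximate every value with relative error $\eps$, deterministically, in polynomial time and with $n/2^{\Omega(\sqrt{\log n})}$ bits.
Compared with~\cite{CJSS25}, the number of Bellman updates drops from subexponential to polynomial, and the memory from superlinear to sublinear.
Theorem~\ref{thm:mc} gives a time--memory trade-off for all input lengths and all errors.

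\item \emph{Memory for MDPs.}
For an MDP with $d$ choices, i.e., $d$ edges among which the controller selects, $\calO(d \log n)$ additional bits suffice (Theorem~\ref{thm:mdp}).
The memory is thus sublinear when $d = o(n/\log n)$.

\item \emph{A barrier.}
Every memory bound achieved in polynomial time for MCs carries over to reachability in directed graphs (Proposition~\ref{prop:barrier}).
Improving our bound therefore requires improving that of~\cite{BBRS98}.
\end{itemize}

Our algorithm follows the plan of~\cite{CJSS25}: guess a few states and run VI on the others.
Unlike theirs, it uses the probabilities to select the guessed states, it applies Bellman updates to an equivalent MC, and it finds the guesses by solving a linear system.
All of this work is included in our bounds, and there is no separate preprocessing.
The running time is a polynomial of high degree, and we make no claim about practical performance.

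\paragraph{Related Works.}
The running time of fixpoint methods has improved considerably since~\cite{CJSS25}.
For general $\ell_\infty$-contractions, there are now algorithms with subexponential~\cite{FH26}, quasi-polynomial~\cite{SF26}, and polynomial running time, the last due to OpenAI and explained in~\cite{Fea26}.
For MCs, Laplacian solvers run in almost-linear time when the condition number is polynomial~\cite{AJSS19,CKP17}, and relative errors in every entry are studied in~\cite{FGY25,GNY25}.
All these algorithms work with full vectors.

Determinants, and hence values of MCs, can be computed with $\calO(\log^2 N)$ bits for inputs of length $N$~\cite{BCP83,Csa76}, but the resulting time bound is $N^{\calO(\log N)}$.
Nisan~\cite{Nis94} obtains polynomial time and polylogarithmic memory together, for walks of polynomial length and inverse-polynomial additive error.
Yang~\cite{Yan26} approximates random walks in small space in terms of a condition number.
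These results do not give polynomial time and sublinear memory for MCs with exponential hitting times, and we know of no earlier result that does.
The closest is~\cite{BBRS98}, which has the best memory bound we know of for directed reachability in polynomial time; see~\cite{EPA99} for lower bounds in a restricted model.

We borrow several ideas.
The recursion on blocks in Lemma~\ref{lem:power} is an arithmetic form of those in~\cite{BBRS98,Sav70}, and Lemma~\ref{lem:small} is folklore.
Our flattening step is a variant of internal diffusion limited aggregation~\cite{DF91} and of the filling rule~\cite{LW95}.
Meeting long paths with a small set is standard for shortest paths~\cite{Kin99,UY91}.
Relative perturbation bounds for MCs go back at least to~\cite{OCi93}.
The new step, in Lemmas~\ref{lem:few}--\ref{lem:trunc}, is that guessing about $n/\lambda$ states of a flattened MC reduces the horizon to about $\lambda$, with a small relative error.
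For MDPs, we combine this with the logarithmic barrier method~\cite{BV04} and the performance difference identity~\cite{KL02}; see~\cite{AKLM21} for a related use of barriers on strategies.

\section{Preliminaries}

\paragraph{Notation.}
We write $\log$ for the binary logarithm, $\Id$ for the identity matrix, and $\one$ for the all-ones vector.
Inequalities between vectors or matrices are entrywise.
The submatrix of $P$ with rows $X$ and columns $Y$ is $P_{XY}$.
The \emph{weight} of a walk $v_0 \dots v_t$ is $\prod_{i=1}^{t} P(v_{i-1},v_i)$, and its \emph{length} is $t$.

\paragraph{MDPs and MCs.}
An MDP is a directed graph on a set $S$ of $n \ge 2$ states, each of which has a successor.
A \emph{probabilistic} state carries a rational distribution whose support is its set of successors.
At a \emph{decision} state, the controller picks the successor.
Let $\dmin$ be the least positive transition probability, or $1$ if there is none.
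A \emph{choice} is an edge that leaves a decision state with at least two successors, and $d$ denotes the number of choices.
An MC is an MDP with $d=0$.
A \emph{strategy} fixes one successor for each decision state and so induces an MC.

\paragraph{Objectives and Value.}
Let $T \subseteq S$ be a set of absorbing \emph{targets}.
For \emph{weighted reachability}, targets have rational weights $w \ge 0$.
A play earns the weight of the target it reaches, and $0$ if it reaches none.
For \emph{SSP}, all states have rational weights $w>0$.
A play costs the sum of the weights up to and including its first target, and $\infty$ if it has none.
The value $\val(s)$ is the largest expected payoff, respectively the least expected cost, from $s$ over all strategies.

\paragraph{Errors.}
Throughout, $\eps = 2^{-b}$ for an integer $b \ge 1$.
A \emph{relative $\eps$-approximation} of $v \in [0,\infty)$ is a number $\tilde v$ with $|\tilde v - v| \le \eps v$.
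The only relative $\eps$-approximation of $\infty$ is $\infty$.

\paragraph{Halting Chains and Bellman Updates.}
A \emph{halting chain} $(P,c)$ consists of a stochastic matrix $P$ and a cost vector $c \ge 0$ on $S \cup \{\bot\}$.
The state $\bot$ is absorbing, has cost $0$, and is reachable from every state.
The \emph{Bellman update} maps a vector $y$ to $c+Py$.
The value of the chain is $x \defas \sum_{t \ge 0} P^t c$, the only fixpoint with $x(\bot)=0$.

Both objectives reduce to this form.
Let $c=w$ wherever $w$ is defined, and $c=0$ elsewhere.
We assume $c \neq 0$, since otherwise all values vanish.
Let $c_{\min}$ and $c_{\max}$ be the least and the largest positive cost, and put
\[
  H \defas n\,\dmin^{-n}, \qquad \kappa \defas \frac{\eps\, c_{\min}}{4H^3 c_{\max}} .
\]
In the \emph{halting version} of an MDP, targets move to $\bot$, and every other move is diverted to $\bot$ with probability $\kappa$.
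Each strategy then induces a halting chain.
Let $x^*(s)$ be the best value at $s$ among these chains.
The following routine estimate is proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:halt}
If $\val(s)$ is finite, then $(1-\eps/4)\val(s) \le x^*(s) \le \val(s) \le Hc_{\max}$.
Otherwise, $x^*(s) \ge 4Hc_{\max}$.
\end{lemma}

So it suffices to compute a relative $(\eps/2)$-approximation of $x^*(s)$, and to replace it by $\infty$ if it exceeds $2Hc_{\max}$.

\paragraph{Time and Memory.}
Algorithms are deterministic Turing machines with read-only input and write-only output.
\emph{Memory} is the number of bits on the work tapes.
Rationals are pairs of binary integers, not necessarily coprime.
Let $N$ be the length of the input plus $b$.
We rely on the following result.

\begin{fact}[\cite{CDL01,HAB02}]\label{fact:arith}
Sums and products of lists of binary integers can be computed in logarithmic space.
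So can the binary expansion of an integer $0 \le z < p_1 \cdots p_k$, given its residues modulo distinct primes $p_1,\dots,p_k$ that are polynomially bounded in the input length.
\end{fact}

Consequently, lists of rationals can be added, multiplied, and compared in logarithmic space, and the halting version can be produced in logarithmic space.

\paragraph{Frugal Procedures.}
Fix an integer $1 \le \lambda \le \sqrt n$.
A procedure is \emph{frugal} if its input and output have length $N^{\calO(1)}$ and it uses
\begin{equation}\label{eq:frugal}
  \calO\bigl((n/\lambda)\log^2 N\bigr) \text{ bits of memory}
  \quad\text{and}\quad
  N^{\calO(1)}\lambda^{\calO(\log(\lambda b))} \text{ time.}
\end{equation}
A composition of a constant number of frugal procedures is frugal.
As usual, intermediate outputs are not stored, and each of their bits is recomputed when it is read.
Memory bounds then add up, and time bounds multiply.
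A loop of $N^{\calO(1)}$ frugal calls is also frugal, provided that the data kept between calls obey the memory bound.
Finally,
\begin{equation}\label{eq:loglog}
  \lambda^{\log\log n} \le \lambda^{\log\lambda}\, 2^{(\log\log n)^2} \le \lambda^{\log\lambda}\, n^{\calO(1)} ,
\end{equation}
so replacing $b$ by $\calO(b+\log n)$ does not change the notion.

\begin{tcolorbox}
\paragraph{Go Below One Bit per State.}
Approximate the values of an MC in polynomial time with $o(n)$ bits of memory, with no assumption on how fast the MC reaches its targets.
\end{tcolorbox}

\section{Guessing in Sublinear Memory for MCs}\label{sec:mc}

This section proves our main result.

\begin{theorem}\label{thm:mc}
Consider an MC with $n$ states, a weighted reachability or SSP objective, an error $\eps=2^{-b}$, and an integer $1 \le \lambda \le \sqrt n$.
Let $N$ be the length of the read-only input plus $b$.
A deterministic algorithm prints a relative $\eps$-approximation of the value of every state, using $\calO((n/\lambda)\log^2 N)$ bits of memory and $N^{\calO(1)}\lambda^{\calO(\log(\lambda b))}$ time.

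In particular, if $N \le n^{\calO(1)}$ and $b \le 2^{\calO(\sqrt{\log n})}$, then polynomial time and $n/2^{\Omega(\sqrt{\log n})}$ bits suffice.
\end{theorem}

\paragraph{Outline.}
First, we show how to run VI for a short horizon without storing a vector.
Second, we make all transition probabilities small, so that no small set of states can trap a play.
Third, we select the guessed states so that long walks avoiding them have relatively little weight.
Fourth, we prove that a short horizon then determines the guesses up to a small relative error.
Finally, we assemble the algorithm.
Every sketched proof is given in full in Appendix~\ref{app:proofs}.

\subsection{Bellman Updates in Small Memory}

Applying $t$ Bellman updates with matrix $A$ and costs $c$ to a vector $y$ gives $A^t y + \sum_{i<t}A^i c$.
We evaluate this by updating one block of states at a time.

\begin{lemma}[Short horizons]\label{lem:power}
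Let $A$ be a nonnegative rational square matrix of order at most $n$, and let $t \le (2\lambda b\log n)^{\calO(1)}$ be a power of two.
A frugal procedure computes $A^t$ and $\sum_{i<t}A^i$ exactly.
\end{lemma}

\begin{proof}
Both matrices are blocks of the $t$-th power of $\left(\begin{smallmatrix} A & \Id \\ 0 & \Id \end{smallmatrix}\right)$.
After clearing denominators, we need $C^t$ for a nonnegative integer matrix $C$ of order at most $2n$.
The entries of $C^t$ have $N^{\calO(1)}$ bits.
By Fact~\ref{fact:arith}, it suffices to compute them modulo each prime $p \le N^{\calO(1)}$.

Split the indices into at most $\lambda$ blocks of size $\calO(n/\lambda)$.
For blocks $X,Y$ and a vector $y$ of residues indexed by $Y$, let $U_i(X,Y,y) \defas (C^{2^i})_{XY}\,y \bmod p$.
We compute $U_0$ directly, and for $i \ge 1$ we use
\[
  U_i(X,Y,y) = \sum_{\text{blocks } Z} U_{i-1}\bigl(X,Z,U_{i-1}(Z,Y,y)\bigr) \bmod p .
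\]
The recursion has depth $\log t = \calO(\log N)$, and each level stores $\calO(n/\lambda)$ residues.
It has at most $(2\lambda)^{\log t}$ leaves, which fits the time bound by~\eqref{eq:loglog}.
Taking unit vectors for $y$ gives all entries.
\qed\end{proof}

When a few vectors fit in memory, we can solve the system exactly.

\begin{lemma}[Few states]\label{lem:small}
A nonsingular rational linear system of order $k$ and length $N^{\calO(1)}$ can be solved exactly in time $N^{\calO(1)}$ with $\calO(k\log N)$ bits.
\end{lemma}

\begin{proof}
By Cramer's rule, it suffices to compute the determinant of an integer matrix $C$ of order $k$.
Work modulo a prime $p$ with $k<p\le N^{\calO(1)}$.
Applying $C$ repeatedly to each unit vector gives the traces of $C,\dots,C^k$.
Newton's identities, which divide only by $1,\dots,k$, then give $\det C \bmod p$.
This stores $\calO(k)$ residues.
Add a power of two that exceeds Hadamard's bound on $|\det C|$, recover the sum by Fact~\ref{fact:arith}, and subtract the power again.
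\qed\end{proof}

\subsection{Flattening Markov Chains}

An MC may contain linearly many small sets of states, each of which holds a play for a very long time.
We cannot guess a state in every such set, so we first remove these traps.
From now on,
\[
  r \text{ is the least power of two with } r \ge 8\lambda\lceil\log n\rceil ,
  \qquad \ell \defas 4r .
\]

\begin{definition}[Flat chain]
A halting chain $(P,c)$ is \emph{flat} if $P(u,v) \le 1/(18r)$ for all $u,v \in S$.
Transitions to $\bot$ are not restricted.
\end{definition}

\begin{lemma}[Flattening]\label{lem:flat}
A frugal procedure \textsc{Flatten} turns a halting chain into a flat halting chain with the same states and the same value.
\end{lemma}

\begin{proof}
Let $(P,c)$ have value $x$, and fix $u \in S$.
Starting from $K_1 \defas \{u\}$, define the following for $i=1,\dots,36r$.
Let $\nu_i$ be the distribution of the first state outside $K_i$ on a play from $u$.
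Let $c_i$ be the expected cost paid before that state is entered.
Put
\[
  K_{i+1} \defas \{u\} \cup \{v \in S : \nu_1(v)+\dots+\nu_i(v) \ge 1\} .
\]
The new row $P'(u,\cdot)$ is the average of the $\nu_i$, and the new cost $c'(u)$ is the average of the $c_i$.

The sets $K_i$ increase, and $\nu_i$ vanishes on $K_i$.
Hence $\sum_i \nu_i(v) \le 2$ for all $v \in S$, which gives $P'(u,v) \le 1/(18r)$.
Every successor $v \ne u$ of $u$ has $\nu_1(v)>0$, so $\bot$ remains reachable from every state.
By the strong Markov property, $x(u) = c_i + \sum_v \nu_i(v)x(v)$ for each $i$.
Averaging gives $x = c'+P'x$, so the value is unchanged.

Since each $\nu_i$ has total mass one, $|K_i| \le i$.
We treat one state $u$ at a time, and store only the members of the current set and the index at which each one joined.
For $K=K_i$, let $y$ be row $u$ of $(\Id-P_{KK})^{-1}$.
Then $c_i = y\,c_K$ and $\nu_i(v) = y\,P_{Kv}$ for $v \notin K$.
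We recompute these numbers from the stored sets by Lemma~\ref{lem:small} whenever they are needed.
This takes polynomial time and $\calO(r\log N) = \calO(\lambda\log^2 N)$ bits, and $\lambda \le n/\lambda$.
\qed\end{proof}

For a flat chain, we write
\[
  A \defas P_{SS}, \qquad B \defas \frac{1}{2\ell}\sum_{t<2\ell}A^t .
\]
Call a walk of length $\ell$ in $S$ \emph{narrow} if it visits at most $r$ distinct states.
Narrow walks have little weight compared with all short walks between the same endpoints, however unlikely those are.

\begin{lemma}[Narrow walks]\label{lem:few}
In a flat chain, for all $u,v \in S$, the narrow walks from $u$ to $v$ have total weight at most $2\ell\,4^{-r}B(u,v)$.
\end{lemma}

\begin{proof}[Sketch]
Erasing the cycles of a narrow walk leaves a path from $u$ to $v$ with fewer than $r$ edges.
At least $2r$ of the erased steps return to a state seen before.
By flatness, each of them contributes a factor of at most $1/18$.
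\qed\end{proof}

\subsection{Guessing to Shorten Walks}

In~\cite{CJSS25}, the guessed states shorten the distances to the targets in the graph, and the horizon of VI is exponential in these distances.
We need a stronger property.
For $I \subseteq S$, let $Q_I$ be the matrix $A$ with the rows and columns of $I$ set to zero.
Thus $Q_I^\ell(u,v)$ is the weight of the walks of length $\ell$ from $u$ to $v$ that avoid $I$.

\begin{definition}[Blocking set]
A set $I \subseteq S$ is \emph{blocking} if $Q_I^\ell \le \frac12 B$.
\end{definition}

Algorithm~\ref{alg:select} finds a blocking set greedily, using the potential
\[
  \Phi(I) \defas \sum_{u,v \,:\, B(u,v)>0} \frac{Q_I^\ell(u,v)}{B(u,v)} .
\]

\begin{algorithm}[t]
\caption{Select the guessed states}\label{alg:select}
\begin{algorithmic}[1]
\Require Transition matrix $P$ of a flat chain, state $s \in S$
\Ensure A blocking set that contains $s$
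\Procedure{Select}{$P,s$}
  \State $I \gets \{s\}$
  \While{$\Phi(I) > 1/2$}
    \State add to $I$ the first state $z \notin I$ that minimizes $\Phi(I\cup\{z\})$
  \EndWhile
  \State \Return $I$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Correctness and complexity of \textsc{Select}]\label{lem:select}
Algorithm~\ref{alg:select} is frugal and returns a blocking set $I$ with $s \in I$ and $|I| \le \lceil n/\lambda\rceil+1$.
\end{lemma}

\begin{proof}
We have $Q_I^\ell \le A^\ell \le 2\ell B$.
Hence $\Phi(I) \le 8rn^2$, and $\Phi(I) \le 1/2$ implies that $I$ is blocking.

View $\Phi(I)$ as a sum over the walks of length $\ell$ that avoid $I$.
By Lemma~\ref{lem:few}, narrow walks contribute at most $8rn^2 4^{-r}$.
This is at most $1/4$, because $2^r \ge n^2$ and $2^r \ge 32r$.
Suppose that $\Phi(I)>1/2$.
Then walks with more than $r$ distinct states contribute at least $\Phi(I)-1/4>0$, and in particular $r<n$.
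Adding $z$ to $I$ removes the walks that visit $z$.
Averaging over $z$ shows that the best state satisfies
\[
  \Phi(I\cup\{z\})-\tfrac14 \le \Bigl(1-\frac rn\Bigr)\Bigl(\Phi(I)-\tfrac14\Bigr) .
\]
After $\lceil n/\lambda\rceil$ additions, $\Phi(I)-1/4 \le 8n^3e^{-r/\lambda} \le 8n^{-5} \le 1/4$, so the loop ends.

Between iterations we keep only $I$, which takes $\calO((n/\lambda)\log n)$ bits.
The potentials are computed and compared exactly by Lemma~\ref{lem:power} and Fact~\ref{fact:arith}.
\qed\end{proof}

\subsection{Truncated VI on Guessed MCs}

Let $I$ be a blocking set, $F \defas S\setminus I$, and $Q \defas P_{FF}$.
For a horizon $\tau \in \mathbb N\cup\{\infty\}$ and states $u \in I$, $v \in I\cup\{\bot\}$, define
\[
  P_\tau(u,v) \defas P(u,v)+P_{uF}\sum_{t<\tau}Q^tP_{Fv},
  \qquad
  c_\tau(u) \defas c(u)+P_{uF}\sum_{t<\tau}Q^tc_F .
\]

\begin{definition}[Consistent guess]
A \emph{guess} is a vector $\gamma$ on $I\cup\{\bot\}$ with $\gamma(\bot)=0$.
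It is \emph{$\tau$-consistent} if it satisfies
\begin{equation}\label{eq:system}
  \sum_{v \in (I\cup\{\bot\})\setminus\{u\}} p(u,v)\bigl(\gamma(u)-\gamma(v)\bigr) = q(u)
  \qquad\text{for all } u \in I
\end{equation}
with $p=P_\tau$ and $q=c_\tau$.
\end{definition}

This is a finite-horizon form of the test for guesses in~\cite{CJSS25}.
Freeze the states of $I$ at $\gamma$, initialize all states of $F$ to $\gamma(u)$, and run $\tau$ rounds of VI on $F$.
The equation for $u$ says that a Bellman update at $u$ now returns $\gamma(u)$.
By the strong Markov property, the value $x$ restricted to $I\cup\{\bot\}$ is the only $\infty$-consistent guess.

Truncation can turn a positive entry of $P_\infty$ into zero, so a bound for small relative perturbations of the entries does not apply.
An additive bound is also too weak, because a play may return to $I$ exponentially often.
We use instead the following consequence of the all-minors matrix-tree theorem.
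By \emph{row $u$} of~\eqref{eq:system} we mean the coefficients $p(u,\cdot)$ and $q(u)$.

\begin{fact}[\cite{Cha82}]\label{fact:forest}
Let $Z$ be the determinant of~\eqref{eq:system}, and let $Z_s$ be the numerator of $\gamma(s)$ in Cramer's rule.
As polynomials in the variables $p(u,v)$ and $q(u)$, both have nonnegative coefficients, and each of their monomials is a product of exactly one variable from each row.
\end{fact}

\begin{lemma}[Truncation]\label{lem:trunc}
Consider a flat chain with value $x$ and a blocking set $I$.
Let $\tau=j\ell$ for an integer $j \ge 1$, and let $\beta \defas 2\tau\,2^{-j}$.
If $n\beta<1$, then there is exactly one $\tau$-consistent guess $\gamma$, and for all $s \in I$,
\[
  (1-n\beta)\,x(s) \le \gamma(s) \le \frac{x(s)}{1-n\beta} .
\]
\end{lemma}

\begin{proof}[Sketch]
Row $u$ enters $Z$ and $Z_s$ only through two numbers: the probability of never returning to $u$, and the expected cost paid before returning.
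Since $I$ is blocking, truncating this row alone removes at most a fraction $\beta$ of each.
By Fact~\ref{fact:forest}, truncating all rows loses at most the sum of the individual losses.
\qed\end{proof}

\subsection{Algorithm for MCs}

Algorithm~\ref{alg:mc} combines these steps.
Its lines are composed by recomputation, so none of the matrices that appear in it is stored.

\begin{algorithm}[t]
\caption{Approximate the value of a halting chain}\label{alg:mc}
\begin{algorithmic}[1]
\Require Halting chain $(P,c)$ with value $x$, state $s \in S$, error $\eps$
\Ensure A relative $\eps$-approximation of $x(s)$
\Procedure{Evaluate}{$P,c,s,\eps$}
  \State $(P,c) \gets \Call{Flatten}{P,c}$ \Comment{Lemma~\ref{lem:flat}}
  \State $I \gets \Call{Select}{P,s}$ \Comment{Lemma~\ref{lem:select}}
  \State $j \gets$ the least power of two with $2^j \ge (4n\ell/\eps)^2$
  \State compute $P_\tau$ and $c_\tau$ for $\tau=j\ell$ \Comment{Lemma~\ref{lem:power}}
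  \State compute the $\tau$-consistent guess $\gamma$ \Comment{Lemma~\ref{lem:small}}
  \State \Return $\gamma(s)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Correctness and complexity of \textsc{Evaluate}]\label{lem:eval}
Algorithm~\ref{alg:mc} is frugal and returns a relative $\eps$-approximation of $x(s)$.
\end{lemma}

\begin{proof}
As $j \ge 4$, we have $j \le 2^{j/2}$.
Thus $n\beta = 2n\ell j2^{-j} \le 2n\ell\,2^{-j/2} \le \eps/2$, and Lemmas~\ref{lem:flat}, \ref{lem:select}, and~\ref{lem:trunc} give the error bound.
The horizon $\tau$ is a power of two of size $\calO(\lambda(b+\log n)\log n)$, so Lemma~\ref{lem:power} applies.
The system~\eqref{eq:system} has order $\calO(n/\lambda)$, so Lemma~\ref{lem:small} solves it frugally.
Hence the algorithm is a composition of a constant number of frugal procedures.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:mc}]
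For each state in turn, run \textsc{Evaluate} with error $\eps/2$ on the halting version of the MC, and apply Lemma~\ref{lem:halt}.
This is frugal by Lemma~\ref{lem:eval}.
For the last statement, take $\lambda = \lfloor\min\{\sqrt n,2^{\sqrt{\log n}}\}\rfloor$.
Then $\log\lambda\cdot\log(\lambda b) = \calO(\log n)$, so the time in~\eqref{eq:frugal} is polynomial.
\qed\end{proof}

\begin{remark}[Additive errors]
The errors in~\cite{CJSS25} are additive.
If the values are at most $V \ge 1$, then increasing $b$ by $\lceil\log V\rceil$ gives additive error $\eps$.
For weighted reachability, $V=\max\{1,c_{\max}\}$ suffices.
For SSP, the values can be exponential in $n$.
In that case, we obtain polynomial time together with sublinear memory only for relative errors.
\end{remark}

\section{Values in Small Memory for MDPs}\label{sec:mdp}

For MDPs, we store a randomized strategy, using one short counter per choice, and evaluate it by Algorithm~\ref{alg:mc}.

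\begin{theorem}\label{thm:mdp}
Consider an MDP with $n$ states and $d$ choices, and a weighted reachability or SSP objective.
Let $\eps=2^{-b}$, $\lambda$, and $N$ be as in Theorem~\ref{thm:mc}.
A deterministic algorithm prints a relative $\eps$-approximation of the value of every state, using $\calO(d\log N+(n/\lambda)\log^2N)$ bits of memory and $N^{\calO(1)}\lambda^{\calO(\log(\lambda b))}$ time.

In particular, if $N \le n^{\calO(1)}$ and $b \le 2^{\calO(\sqrt{\log n})}$, then polynomial time and $\calO(d\log n)+n/2^{\Omega(\sqrt{\log n})}$ bits suffice.
\end{theorem}

Assume $d>0$, fix an initial state $s$, and work in the halting version.
A vector $z \in \mathbb R^d$ defines a randomized strategy $\pi$: at each state, it selects the choice $a$ with probability $\pi_a$ proportional to $e^{z_a}$.
Let $X$ be its value at $s$, and let $\mu_a$ be the expected number of times it selects $a$ on a play from $s$.
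Note that $\mu_a$ is also the value of a halting chain, whose only nonzero cost is $\pi_a$, at the state that $a$ leaves.

Let $\chi=1$ for reachability and $\chi=-1$ for SSP, and put $X^* \defas x^*(s)$.
The halting version is a discounted MDP, so randomization does not help~\cite{Put94}, i.e., $\chi(X^*-X) \ge 0$.

Whether $X$ or $\mu_a$ vanishes does not depend on $z$, and \textsc{Evaluate} detects it.
If $X=0$, then $X^*=0$ and we are done.
Otherwise $X^*>0$ as well, since for SSP the cost $c(s)$ is positive.
Call $a$ \emph{live} if $\mu_a>0$.
The other choices leave states that are unreachable from $s$.
For $t>0$, define
\[
  \Psi_t(z) \defas \chi\, t\ln X+\sum_{a \text{ live}}\ln\mu_a ,
\]
and write $\partial_a$ for the derivative with respect to $z_a$.

\begin{lemma}[Small derivatives]\label{lem:certificate}
If $t \ge 2d$ and $\partial_a\Psi_t(z) \le 1$ for all live $a$, then $|\ln(X^*/X)| \le 2d/t$.
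\end{lemma}

\begin{proof}[Sketch]
Linearizing $\Psi_t$ gives auxiliary rewards in which each use of $a$ earns a bonus $1/\mu_a$.
The hypothesis says that no choice has an advantage larger than its bonus.
Hence no strategy can gain, in the original objective, more than the total bonus of the current strategy, which is at most $d$.
\qed\end{proof}

\begin{lemma}[Large derivatives]\label{lem:progress}
Let $\xi \defas 1/(6d)$.
Adding $\ln(1+\xi)$ to $z_a$ changes each of $X$ and $\mu_{a'}$, for $a'$ live, by a factor of at most $1+\xi$.
If $\partial_a\Psi_t(z)>1$, then it increases $\Psi_t$ by at least $\xi/4$.
\end{lemma}

\begin{proof}[Sketch]
By Fact~\ref{fact:forest}, these quantities are ratios of affine functions of $e^{z_a}$ with nonnegative coefficients.
This gives $|\partial_a^2\Psi_t| \le |\partial_a\Psi_t|+2d$, whatever $t$ and the probabilities are.
\qed\end{proof}

Algorithm~\ref{alg:mdp} keeps integer counters $k_a$, which represent $z_a = k_a\ln(1+\xi)$.
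The \emph{gain} of $a$ is the change of $\Psi_t$ when $k_a$ is incremented.

\begin{algorithm}[t]
\caption{Approximate the value of the halting version of an MDP}\label{alg:mdp}
\begin{algorithmic}[1]
\Require Halting version of an MDP, state $s$ with $X^*>0$, error $\eps$
\Ensure A relative $(\eps/2)$-approximation of $X^*$
\State $k_a \gets 0$ for all choices $a$
\For{$t = 2d,4d,8d,\dots,16d/\eps$}
  \While{some live $a$ has a gain, estimated within $\xi/16$, of at least $\xi/8$}
    \State $k_a \gets k_a+1$
  \EndWhile
\EndFor
\State \Return a relative $(\eps/8)$-approximation of $X$
\end{algorithmic}
\end{algorithm}

\begin{proof}[of Theorem~\ref{thm:mdp}]
When the inner loop ends, every true gain is below $3\xi/16<\xi/4$.
Lemmas~\ref{lem:progress} and~\ref{lem:certificate} then give $|\ln(X^*/X)| \le 2d/t$.
For the last $t$, this bound is $\eps/8$.
So the output is a relative $(\eps/2)$-approximation of $X^*$, and Lemma~\ref{lem:halt} applies.

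To count the increments, consider
\[
  \Gamma \defas \chi\, t\ln\frac{X^*}{X}+\sum_{a \text{ live}}\ln\frac{1}{\kappa\mu_a} .
\]
It is nonnegative, because $\mu_a \le 1/\kappa$.
Initially $\Gamma \le N^{\calO(1)}$, since $t=2d$ and $X^*,X,\kappa,\mu_a$ are positive rationals of length $N^{\calO(1)}$.
An increment decreases $\Gamma$ by its gain, which is at least $\xi/16$.
Doubling $t$ increases $\Gamma$ by $t|\ln(X^*/X)| \le 2d$, and this happens $b+3$ times.
Hence there are $N^{\calO(1)}$ increments, and the counters take $\calO(d\log N)$ bits.
By Fact~\ref{fact:arith}, the current halting chain can be produced from the input and the counters with $\calO(\log N)$ further bits.

It remains to estimate a gain.
Let $\eps'$ be the largest power of $1/2$ with $\eps' \le \xi/(64(t+d))$, so that $\log(1/\eps') = \calO(b+\log n)$.
Use \textsc{Evaluate} with error $\eps'$ for $X$ and each live $\mu_{a'}$, before and after the increment.
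By Lemma~\ref{lem:progress}, each computed ratio lies in $[1/2,3/2]$.
So $\calO(\log(1/\eps'))$ terms of the Taylor series give its logarithm within $\eps'$.
Each result is within $4\eps'$ of the logarithm of the true ratio, so the gain is known within $4(t+d)\eps' \le \xi/16$.
This computation is frugal by Lemma~\ref{lem:eval} and Fact~\ref{fact:arith}.
We repeat the algorithm for every $s$, and choose $\lambda$ as in Theorem~\ref{thm:mc} for the last statement.
\qed\end{proof}

\section{Conclusion and Future Works}

For inputs of polynomial length and up to $2^{\calO(\sqrt{\log n})}$ significant bits, we approximated the values of an MC within the time and memory bounds that~\cite{BBRS98} gives for graph reachability.
Appendix~\ref{app:barrier} explains why a smaller memory bound would need progress on that problem.
Three questions remain open.
Can exact values be computed in polynomial time and sublinear memory?
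Can the memory for MDPs be made sublinear in the number of choices?
Can the guessed states be selected from the graph alone, as in~\cite{CJSS25}, without losing our bounds?

\begin{thebibliography}{99}

\bibitem{AKLM21}
Agarwal, A., Kakade, S.M., Lee, J.D., Mahajan, G.: On the theory of policy gradient methods: Optimality, approximation, and distribution shift. J. Mach. Learn. Res. \textbf{22} (2021)

\bibitem{AJSS19}
Ahmadinejad, A., Jambulapati, A., Saberi, A., Sidford, A.: Perron-Frobenius theory in nearly linear time: Positive eigenvectors, M-matrices, graph kernels, and other applications. In: SODA (2019). arXiv:1810.02348

\bibitem{BK08}
Baier, C., Katoen, J.P.: Principles of Model Checking. MIT Press (2008)

\bibitem{BBRS98}
Barnes, G., Buss, J.F., Ruzzo, W.L., Schieber, B.: A sublinear space, polynomial time algorithm for directed $s$-$t$ connectivity. SIAM J. Comput. \textbf{27}(5) (1998)

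\bibitem{BCP83}
Borodin, A., Cook, S., Pippenger, N.: Parallel computation for well-endowed rings and space-bounded probabilistic machines. Inf. Control \textbf{58} (1983)

\bibitem{BV04}
Boyd, S., Vandenberghe, L.: Convex Optimization. Cambridge University Press (2004)

\bibitem{Cha82}
Chaiken, S.: A combinatorial proof of the all minors matrix tree theorem. SIAM J. Algebraic Discrete Methods \textbf{3}(3) (1982)

\bibitem{CJSS25}
Chatterjee, K., JafariRaviz, M., Saona, R., Svoboda, J.: Value iteration with guessing for Markov chains and Markov decision processes. arXiv:2505.06769 (2025)

\bibitem{CDL01}
Chiu, A., Davida, G., Litow, B.: Division in logspace-uniform NC$^1$. RAIRO Theor. Inform. Appl. \textbf{35}(3) (2001)

\bibitem{CKP17}
Cohen, M.B., Kelner, J., Peebles, J., Peng, R., Rao, A., Sidford, A., Vladu, A.: Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. In: STOC (2017). arXiv:1611.00755

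\bibitem{Csa76}
Csanky, L.: Fast parallel matrix inversion algorithms. SIAM J. Comput. \textbf{5}(4) (1976)

\bibitem{DF91}
Diaconis, P., Fulton, W.: A growth model, a game, an algebra, Lagrange inversion, and characteristic classes. Rend. Sem. Mat. Univ. Politec. Torino \textbf{49}(1) (1991)

\bibitem{EPA99}
Edmonds, J., Poon, C.K., Achlioptas, D.: Tight lower bounds for $st$-connectivity on the NNJAG model. SIAM J. Comput. \textbf{28}(6) (1999)

\bibitem{FGY25}
Farfan, A., Ghadiri, M., Yang, J.: Entrywise approximate solutions for SDDM systems in almost-linear time. arXiv:2511.16570 (2025)

\bibitem{Fea26}
Fearnley, J.: How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217 (2026)

\bibitem{FH26}
Feodorov, A., Haslebacher, S.: Faster approximate fixed points of $\ell_\infty$-contractions. arXiv:2604.01006 (2026)

\bibitem{GNY25}
Ghadiri, M., Nguyen, H.A., Yang, J.: Entrywise approximation for matrix inversion and linear systems. arXiv:2504.19054 (2025)

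\bibitem{HAB02}
Hesse, W., Allender, E., Barrington, D.A.M.: Uniform constant-depth threshold circuits for division and iterated multiplication. J. Comput. Syst. Sci. \textbf{65}(4) (2002)

\bibitem{KL02}
Kakade, S., Langford, J.: Approximately optimal approximate reinforcement learning. In: ICML (2002)

\bibitem{Kin99}
King, V.: Fully dynamic algorithms for maintaining all-pairs shortest paths and transitive closure in digraphs. In: FOCS (1999)

\bibitem{LW95}
Lov\'asz, L., Winkler, P.: Efficient stopping rules for Markov chains. In: STOC (1995)

\bibitem{Nis94}
Nisan, N.: RL $\subseteq$ SC. Comput. Complexity \textbf{4} (1994)

\bibitem{OCi93}
O'Cinneide, C.A.: Entrywise perturbation theory and error analysis for Markov chains. Numer. Math. \textbf{65} (1993)

\bibitem{Put94}
Puterman, M.L.: Markov Decision Processes: Discrete Stochastic Dynamic Programming. Wiley (1994)

\bibitem{Sav70}
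Savitch, W.J.: Relationships between nondeterministic and deterministic tape complexities. J. Comput. Syst. Sci. \textbf{4}(2) (1970)

\bibitem{SF26}
Soleymani, A., Farina, G.: A quasipolynomial algorithm for $\ell_\infty$ contractions. arXiv:2610.30122 (2026)

\bibitem{UY91}
Ullman, J.D., Yannakakis, M.: High-probability parallel transitive-closure algorithms. SIAM J. Comput. \textbf{20}(1) (1991)

\bibitem{Yan26}
Yang, J.: Approximating random walks in $\widetilde O(\log n+\log^2\kappa)$ space for $\kappa$-conditioned graphs. arXiv:2610.06796 (2026)

\end{thebibliography}

\appendix

\section{Discussion of the Memory Bound}\label{app:barrier}

A relative approximation reveals whether a value is positive, so Theorem~\ref{thm:mc} contains the memory bound of~\cite{BBRS98}.
The connection persists for a constant additive error, and for MCs whose graph carries no information.

\begin{proposition}\label{prop:barrier}
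Suppose that a deterministic polynomial-time algorithm with $m(n)$ bits of memory approximates, within additive error $1/4$, the reachability values of MCs with $n+1$ states and input length polynomial in $n$.
Then reachability in directed graphs with $n$ vertices can be decided in polynomial time with $\calO(m(n)+\log n)$ bits.
This holds even if the algorithm only accepts MCs in which every non-target state has an edge to every state.
\end{proposition}

\begin{proof}
Let $G$ be a directed graph with $n$ vertices, and let $s \ne t$ be two of them.
The states are the vertices and a new state $t_0$.
The targets are $t$, with weight $1$, and $t_0$, with weight $0$.
Let $\alpha \defas n^{-n-1}/8$.
From a vertex $v \ne t$, the MC moves to $t_0$ with probability $\alpha$, and it jumps to a uniformly random vertex with probability $\alpha^2$.
Otherwise, it makes a \emph{regular} move, to a uniformly random element of the set formed by $s$ and the out-neighbors of $v$.
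By Fact~\ref{fact:arith}, this MC can be produced in logarithmic space.

If $t$ is not reachable from $s$ in $G$, then a play from $s$ must jump before it can reach $t$.
Hence $\val(s) \le \alpha^2/(\alpha+\alpha^2) \le 1/8$.
If $t$ is reachable, then regular moves lead from any vertex to $t$ within $n$ steps with probability at least $n^{-n}$.
So they reach $t$ in expected time at most $n^{n+1}$.
Some other move occurs first with probability at most $2\alpha n^{n+1} = 1/4$, and thus $\val(s) \ge 3/4$.
An approximation within $1/4$ separates the two cases.
\qed\end{proof}

\section{Complete Proofs}\label{app:proofs}

\begin{proof}[of Lemma~\ref{lem:halt}]
We first consider an MC.
Let $P_0$ be its transition matrix after the targets are redirected to $\bot$.
Then
\[
  \val = \sum_{t\ge0}P_0^tc, \qquad x^* = \sum_{t\ge0}(1-\kappa)^tP_0^tc \le \val .
\]
Let $U \subseteq S$ be the set of states that can reach a target, and let $R \defas (P_0)_{UU}$.
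From each state of $U$, the state $\bot$ is reached within $n$ steps with probability at least $\dmin^n$.
Hence the rows of $\sum_tR^t$ have sums at most $H$.
The rows of its square $\sum_t(t+1)R^t$ have sums at most $H^2$.

Suppose that the objective is reachability, or that $S\setminus U$ cannot be reached from $s$.
Then a play from $s$ pays no cost after it leaves $U$.
If $\val(s)=0$, there is nothing to prove.
Otherwise $s \in U$, the value is at most $Hc_{\max}$, and
\[
  \val(s)-x^*(s) \le \kappa\sum_t t\,(R^tc_U)(s) \le \kappa H^2c_{\max} = \frac{\eps\,c_{\min}}{4H} .
\]
A positive value is at least $\dmin^nc_{\min} \ge c_{\min}/H$, which gives the first claim.

In the remaining case, the objective is SSP, and a play from $s$ enters $S\setminus U$ within $n$ steps with probability at least $1/H$.
It then pays at least $c_{\min}$ at every step.
So $\val(s)=\infty$ and, since $n\kappa \le 1/2$,
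\[
  x^*(s) \ge \frac{(1-\kappa)^nc_{\min}}{H\kappa} \ge \frac{2H^2c_{\max}}{\eps} \ge 4Hc_{\max} .
\]

For an MDP, these bounds hold, with the same $H$ and $\kappa$, for the MC induced by each strategy.
They are preserved by taking the maximum for reachability and the minimum for SSP.
\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:few}]
Consider a narrow walk from $u$ to $v$, and erase its cycles in the order in which they close.
The surviving steps form a simple path $\omega$ from $u$ to $v$, which is empty if $u=v$.
Label these steps \emph{kept}.
Label every other step \emph{new} if it enters a state not visited before, and \emph{old} otherwise.
There are fewer than $r$ kept steps and fewer than $r$ new steps.
Since $\ell=4r$, there are at least $2r$ old steps.

Fix $\omega$ and the sequence of labels, and consider the narrow walks that produce them.
Let $m_i$ be the total weight of their distinct prefixes of length $i$, so that $m_0 \le 1$.
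\begin{itemize}
\item If step $i$ is kept, then it uses an edge $(y,y')$ that is determined by $\omega$ and the labels.
So $m_i \le P(y,y')\,m_{i-1}$.
\item If step $i$ is new, then $m_i \le m_{i-1}$, because $P$ is stochastic.
\item If step $i$ is old, then each prefix can continue to at most $r$ states.
So $m_i \le m_{i-1}/18$ by flatness.
\end{itemize}
Therefore $m_\ell$ is at most $18^{-2r}$ times the weight of $\omega$.
There are at most $3^{4r}$ sequences of labels.
The possible paths $\omega$ have total weight at most $\sum_{t<r}A^t(u,v) \le 2\ell B(u,v)$.
The claim follows from $3^{4r}18^{-2r} = 4^{-r}$.
\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:trunc}]
Fix $s \in I$.
We evaluate $Z$ and $Z_s$ at three kinds of points.
Let $y$ be the point given by $(P_\infty,c_\infty)$, and let $y'$ be the point given by $(P_\tau,c_\tau)$.
For $u \in I$, let $y^u$ agree with $y'$ in row $u$ and with $y$ in all other rows.
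We have $0 \le y' \le y$.
The chain observed on $I\cup\{\bot\}$ is halting, so $Z(y)>0$ and $x(s)=Z_s(y)/Z(y)$.

\emph{Step 1: dependence on one row.}
Fix $u \in I$.
For $v \in S\cup\{\bot\}$, let $h(v)$ be the probability that a play from $v$ never visits $u$.
Let $g(v)$ be the expected cost that it pays before its first visit to $u$ or $\bot$.
In particular, $h(u)=g(u)=g(\bot)=0$ and $h(\bot)=1$.
Put
\[
  \eta \defas (Ph)(u), \qquad \rho \defas c(u)+(Pg)(u) .
\]
Here $\eta>0$, because $\bot$ is reachable from $u$.

Consider~\eqref{eq:system} with an arbitrary row $u$ and all other rows as in $y$.
The other rows describe the observed chain stopped at $u$.
Given $\gamma(u)$, their unique solution is
\[
  \gamma(v) = g(v)+(1-h(v))\,\gamma(u) \qquad (v \in I\cup\{\bot\}) .
\]
Substituting this into the equation for $u$ gives $\hat\eta\,\gamma(u)=\hat\rho$, where
\[
  \hat\eta \defas \sum_{v\ne u}p(u,v)h(v), \qquad
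  \hat\rho \defas q(u)+\sum_{v\ne u}p(u,v)g(v) .
\]
Let $D$ be the principal minor of the system obtained by deleting row and column $u$.
It is positive and does not depend on row $u$.
For $\hat\eta>0$, the Schur determinant formula and Cramer's rule give
\begin{equation}\label{eq:onerow}
  Z = D\,\hat\eta, \qquad Z_s = D\,\bigl(g(s)\,\hat\eta+(1-h(s))\,\hat\rho\bigr) .
\end{equation}

\emph{Step 2: truncating one row.}
Write $J \defas I\cup\{\bot\}$.
Since $u \notin F$,
\[
  h_F = P_{FJ}h_J+Qh_F, \qquad g_F = c_F+P_{FJ}g_J+Qg_F .
\]
Substitute these identities $\tau$ times into the definitions of $\eta$ and $\rho$.
This shows that, at the point $y^u$,
\begin{equation}\label{eq:loss}
  \hat\eta = \eta-P_{uF}Q^\tau h_F, \qquad \hat\rho = \rho-P_{uF}Q^\tau g_F .
\end{equation}
Letting the horizon tend to infinity shows that $\hat\eta=\eta$ and $\hat\rho=\rho$ at the point $y$.

At every state other than $u$, we have $Ph=h$ and $Pg=g-c \le g$.
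Hence $Ph \le h+\eta\one$ and $Pg \le g+\rho\one$ at all states.
Since $P$ is stochastic and $h(u)=g(u)=0$, induction gives
\begin{equation}\label{eq:linear}
  (P^th)(u) \le t\,\eta, \qquad (P^tg)(u) \le t\,\rho \qquad (t \ge 0) .
\end{equation}
As $I$ is blocking, $Q_I^\tau \le 2^{-j}B^j$.
The matrix $AB^j$ is a convex combination of powers $A^t$ with $t \le 1+j(2\ell-1) \le 2\tau$.
Moreover, $(A^th_S)(u) \le (P^th)(u)$.
So~\eqref{eq:linear} yields
\[
  P_{uF}Q^\tau h_F = (AQ_I^\tau h_S)(u) \le 2^{-j}(AB^jh_S)(u) \le 2^{-j}\,2\tau\,\eta = \beta\eta .
\]
In the same way, $P_{uF}Q^\tau g_F \le \beta\rho$.
By~\eqref{eq:onerow} and~\eqref{eq:loss},
\begin{equation}\label{eq:single}
  R(y^u) \ge (1-\beta)\,R(y) \qquad\text{for } R \in \{Z,Z_s\} .
\end{equation}

\emph{Step 3: truncating all rows.}
Consider a monomial of $R \in \{Z,Z_s\}$.
Passing from $y$ to $y^u$ multiplies it by some $a_u \in [0,1]$, and passing from $y$ to $y'$ multiplies it by $\prod_ua_u$.
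We have $1-\prod_ua_u \le \sum_u(1-a_u)$, and the coefficients of $R$ are nonnegative by Fact~\ref{fact:forest}.
Together with~\eqref{eq:single}, this gives
\[
  0 \le R(y)-R(y') \le \sum_{u\in I}\bigl(R(y)-R(y^u)\bigr) \le n\beta\,R(y) .
\]
In particular, $Z(y')>0$, so there is exactly one $\tau$-consistent guess.
The bounds on $\gamma(s)=Z_s(y')/Z(y')$ follow by applying the last display to the numerator and the denominator.
\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:certificate}]
Discard the states that are unreachable from $s$, so that all choices are live.
Let $\pi$, $X$, and $\mu_a$ belong to the given vector $z$, and treat them as constants.
For any stationary randomized strategy $\pi'$, write $X(\pi')$ and $\mu_a(\pi')$ for the corresponding quantities.

Give an auxiliary reward $\chi tc(v)/X$ for each visit to a state $v$, and $1/\mu_a$ for each selection of a choice $a$.
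The expected total auxiliary reward from $s$ is
\[
  \Theta(\pi') = \chi\, t\,\frac{X(\pi')}{X}+\sum_a\frac{\mu_a(\pi')}{\mu_a} .
\]
At $z$, the functions $\Theta$ and $\Psi_t$ have the same partial derivatives.

Let $f(v)$ be the expected total auxiliary reward from $v$ under $\pi$.
The \emph{advantage} of a choice $a=(u,v)$ is
\[
  \Delta_a \defas \frac{\chi\, t\,c(u)}{X}+\frac1{\mu_a}+(1-\kappa)f(v)-f(u) .
\]
The Bellman equations for $f$ give $\sum_{a \text{ leaving } u}\pi_a\Delta_a=0$ at each state $u$ with choices.
At all other states, the reward plus the expected change of $f$ is zero.
Summing rewards and changes of $f$ along a play of $\pi'$, whose expected length is finite, gives
\begin{equation}\label{eq:pd}
  \Theta(\pi')-\Theta(\pi) = \sum_a\mu_a(\pi')\Delta_a
  = \sum_u\nu_u(\pi')\sum_{a \text{ leaving } u}\pi'_a\Delta_a ,
\end{equation}
where $\nu_u(\pi')$ is the expected number of visits to $u$.

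At $\pi'=\pi$, every inner sum vanishes.
The derivative with respect to $z_a$ of the inner sum that contains $a$ is $\pi_a\Delta_a$, and the other inner sums do not depend on $z_a$.
Hence $\partial_a\Psi_t(z)=\mu_a\Delta_a$, and the hypothesis says that $\Delta_a \le 1/\mu_a$.
Now apply~\eqref{eq:pd} to an optimal strategy $\pi^*$.
Since $\Theta(\pi) \le \chi t+d$,
\[
  \chi\, t\Bigl(\frac{X^*}{X}-1\Bigr)+\sum_a\frac{\mu_a(\pi^*)}{\mu_a}-d
  \le \Theta(\pi^*)-\Theta(\pi)
  \le \sum_a\frac{\mu_a(\pi^*)}{\mu_a} .
\]
Thus $0 \le \chi(X^*/X-1) \le d/t \le 1/2$, which implies $|\ln(X^*/X)| \le 2d/t$.
\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:progress}]
Let only $z_a$ vary, and let $u$ be the state that $a$ leaves.
Let $Y$ be $X$ or $\mu_{a'}$ for a live choice $a'$.
Then $Y$ is the value at $s$ of a halting chain, so it is a coordinate of the solution of a system~\eqref{eq:system} with $I=S$.
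Multiply the equation for $u$ by the sum of $e^{z_{a''}}$ over the choices $a''$ leaving $u$.
The coefficients in row $u$ become affine functions of $e^{z_a}$ with nonnegative coefficients, and the other rows do not depend on $z_a$.
By Fact~\ref{fact:forest},
\[
  Y = \frac{\alpha_1+\beta_1e^{z_a}}{\alpha_2+\beta_2e^{z_a}}
\]
with $\alpha_i,\beta_i \ge 0$, where the numerator and the denominator are positive.

Let $\phi_i \defas \beta_ie^{z_a}/(\alpha_i+\beta_ie^{z_a}) \in [0,1]$.
Then $\partial_a\phi_i=\phi_i(1-\phi_i)$, so
\[
  \partial_a\ln Y = \phi_1-\phi_2, \qquad
  \partial_a^2\ln Y = (\phi_1-\phi_2)(1-\phi_1-\phi_2) .
\]
Hence $|\partial_a^2\ln Y| \le |\partial_a\ln Y| \le 1$, which proves the first claim.
It also gives
\[
  |\partial_a^2\Psi_t| \le t\,|\partial_a\ln X|+d \le |\partial_a\Psi_t|+2d .
\]
While $\partial_a\Psi_t$ lies in $[1/2,1]$, it therefore changes at rate at most $3d$.
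If it starts above $1$, then it stays at least $1/2$ while $z_a$ increases by up to $1/(6d)=\xi$.
Since $\xi/2 \le \ln(1+\xi) \le \xi$, the step increases $\Psi_t$ by at least $\xi/4$.
\qed\end{proof}

\end{document}
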